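# The Cost of Tracking Drifting Speed-up Parameters in Core Allocation, Uniformly up to Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed number $c\ge2$ of cores is shared by two observable classes of malleable jobs, with Poisson arrivals and exponential sizes of a common mean. Both speed-up functions belong to one regular one-parameter family, such as Amdahl's law or the power law. The two parameters are unknown and drift at rate at most $\eta$. We ask how many more jobs a learning policy must hold, on average, than a policy that knows the parameters at all times.

For small $\eta$ and any load $\rho<1$ bounded away from zero, we prove that the minimax excess is of order
$$\min\Big\{\big(\eta/(1-\rho)\big)^{1/3},\ \eta^{1/5}\Big\},$$
with constants independent of $\eta$ and $\rho$. The lower bound covers all policies. It is attained by a certainty-equivalent algorithm that knows $\eta$. We also show that when $1-\rho\le\eta$, the worst-case time-average error of any estimator under any stable policy is bounded away from zero. Nearly optimal control thus remains possible where tracking the parameters is not.

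**Keywords.** Core allocation ∘ Malleable jobs ∘ Drifting parameters ∘ Minimax lower bounds ∘ Heavy traffic

## 1 Introduction

A malleable job can run on any number of cores, and this number may change during its execution. Its *speed-up function* gives the resulting processing speed, which typically grows less than linearly. A scheduler must therefore decide how far to parallelize each job and which jobs to postpone.

Most work on this problem takes the speed-up functions as known. For exponential sizes, Berg, Dorsman and Harchol-Balter [2] showed that equal sharing (EQUI) is optimal for a single speed-up function, and formulated the two-class problem as a Markov decision process. The benefit of postponing the more parallelizable jobs appears in [2, 3]. Li, Harchol-Balter and Berg [4] solved the multi-class problem in the mean-field limit.

Bodas, Dorsman, Mandjes and Ravner [1] introduced the version with unknown speed-up parameters. They prove that the maximum likelihood estimator is strongly consistent for constant parameters and a fixed policy, and they combine it with dynamic programming. Their motivation is that hardware and workloads change. They demonstrate tracking of changing parameters by simulation, and list time-varying parameters as their first direction for further research. We determine, up to constant factors, the best worst-case guarantee that any method can have in that setting.

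Learning in queues has been studied in other models. For constant service rates, there are results on learning the $c\mu$ rule [5] and lower bounds that depend on the spare capacity [6, 7]. For time-varying rates, [8, 9] give stability and queue-length upper bounds. In bandit problems, drift at rate $\eta$ costs order $\eta^{1/3}$ per round [10]. We know of no earlier lower bound for the model of [1], and of no matching bounds for a queue that are joint in drift and load.

The load matters because of a special feature of this model. A job reveals something about its parameter only while it holds more than one core, and then it wastes capacity. Every stable policy wastes exactly a fraction $1-\rho$ of the capacity, so the supply of information is fixed in advance. In heavy traffic, a good policy receives this supply in bursts, when the system is nearly empty. These are also the times at which its decisions matter. Informally, a period of length $w$ that contains such times provides about $(1-\rho)w+\sqrt w$ observations. Balancing the statistical error against the drift $\eta w$ suggests the rate in the abstract.

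Our contributions, under the assumptions of Section 2, are as follows. First, we prove that no policy improves on this rate (Theorem 2.3(a)). Second, we attain it without logarithmic loss (Theorem 2.3(b)). At a fixed load the exponent is thus $1/3$, while the best exponent valid uniformly in the load is $1/5$. Third, we show that the time-average estimation error has no such uniform guarantee (Theorem 3.2).

Several ideas come from elsewhere. Periodic restarts and lower bounds built from independent blocks are used in [10]. That the number of regenerations is the effective sample size is familiar from null recurrent time series [11]. Lemma 4.2(a) is a work decomposition law of the kind in [12, 13]. That little parallelization is possible as $\rho\to1$ is observed in [4]. The main new steps are load-independent estimates for the exact Bellman equation, and a testing argument localized to the rare times when the system is nearly empty.

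Section 2 gives the model, the algorithm and the main theorem. Section 3 treats estimation and Section 4 the optimal policy. Section 5 proves the main theorem, and Section 6 concludes.

## 2 Model description, objective, and main result

### 2.1 Model description

There are $c\ge2$ cores. Jobs arrive according to a Poisson process and belong to the observable class $i\in\{1,2\}$ with probability $\alpha_i>0$. Sizes are exponential with rate $\mu$, and we choose the time unit so that $c\mu=1$. The arrival rate then equals the load $\rho$. We assume $\rho\in[\rho_0,1)$ for a fixed $\rho_0>0$, and write
$$\lambda_i=\alpha_i\rho,\qquad \delta=1-\rho .$$
The system starts empty. We do not impose the cap on the number of jobs used in [1], since a fixed cap would remove the heavy-traffic regime. The state $n=(n_1,n_2)$ counts the jobs of each class, and its *level* is $|n|=n_1+n_2$. We write $n(t)$ for the state and $N_t$ for the level at time $t$.

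A class-$i$ job holding $z$ cores leaves at rate $s(z;p_i)/c$. The parameters $p_1,p_2$ lie in a compact interval $P$ of positive length. Everything else about the model is known.

**Assumption 2.1.** There is $\gamma\in(0,1)$ such that, for all $p\le p'$ in $P$:

- (a) $s(\cdot;p)$ is nondecreasing and concave on $[0,c]$, and $s(z;p)=z$ for $z\le1$;
- (b) $z-s(z;p)\ge\gamma(z-1)$ for $z\in[1,c]$;
- (c) $0\le s(z;p')-s(z;p)\le\gamma^{-1}(z-1)(p'-p)$ for $z\in[1,c]$, and $s(c;p')-s(c;p)\ge\gamma(p'-p)$.

**Example 2.2.** The two families in [1] are Amdahl's law $s=(1-p+p/z)^{-1}$ and the power law $s=z^p$, for $z\ge1$. Both satisfy Assumption 2.1 when $P\subset[0,1)$. Indeed, their slope at $z=1+$ is $p$, and $(z-1)/z\le\partial_ps\le c(z-1)$.

An *allocation* gives $z_k\ge0$ cores to each job $k$ present, with $\sum_kz_k\le c$. It is *basic* if it uses all cores whenever a job is present and treats jobs of the same class equally. The departure rates and the *waste* are
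$$d_i=\frac1c\sum_{k\text{ in class }i}s(z_k;p_i),\qquad W=1-d_1-d_2\in[0,1].$$
With $\Delta_ig(n)=g(n)-g(n-e_i)$, the generator is
$$\mathcal Lg(n)=\sum_i\lambda_i\Delta_ig(n+e_i)-\sum_{i:n_i>0}d_i\Delta_ig(n).$$
We construct departures from a rate-one Poisson process of *ticks*. At a tick, job $k$ of class $i$ leaves with probability $s(z_k;p_i)/c$. With the remaining probability $W$, the tick is *wasted*.

The letter $C$ denotes positive constants that may change from line to line. They depend only on $c,\alpha_1,\rho_0,P,\gamma$, and never on $\rho$ or $\eta$.

### 2.2 Objective

The parameter $p(t)\in P^2$ follows a deterministic path. We use the maximum norm on $P^2$. Let $\mathrm{Lip}(\eta)$ be the set of $\eta$-Lipschitz paths. Let $\mathrm{BV}(\eta)\supset\mathrm{Lip}(\eta)$ be the set of right-continuous paths whose total variation on $[0,T]$ is finite and at most $\eta T+o(T)$. This class allows jumps.

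A *policy* chooses an arbitrary allocation predictably, using the time, past arrivals and departures, and an independent random seed. Write $\langle X\rangle_T=T^{-1}\int_0^T\mathbb EX_t\,dt$. The *excess* of a policy $\pi$ on a path $p$ is
$$\mathcal E(\pi,p)=\sup_{\pi'}\ \limsup_{T\to\infty}\big(\langle N\rangle_T^{\pi}-\langle N\rangle_T^{\pi'}\big).$$
The competitor $\pi'$ is chosen after the path, so it knows the entire path in advance.

### 2.3 Learning algorithm and main result

For $0<\eta\le1$, define
$$\varepsilon=\min\{(\eta/\delta)^{1/3},\eta^{1/5}\},\qquad w=\varepsilon/\eta,\qquad \Lambda=\delta w+\sqrt w .$$
Direct substitution gives
$$w\ge\eta^{-2/3},\qquad 1\le\varepsilon^2\Lambda\le2. \tag{2.1}$$

Let $\pi_p$ be the optimal stationary policy for a constant parameter $p$, constructed in Section 4. It uses basic allocations. A *trial* begins when a job arrives at an empty system and ends at the next arrival or departure. It is an *$i$-success* if the job is of class $i$ and the trial ends with its departure. For a constant parameter this has probability
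$$q_i(p_i)=\alpha_i\,\frac{s(c;p_i)}{s(c;p_i)+c\rho}.$$
By Assumption 2.1(c), $q_i$ and its inverse are Lipschitz with constant $C$.

**Algorithm 1.** Divide time into windows of length $w$. In each window:

1. Discard all earlier data, and set $\hat p$ to a fixed point of $P^2$.
2. Whenever a trial that began in this window ends, compute the fraction of $i$-successes among such trials. Choose $\hat p_i\in P$ so that $q_i(\hat p_i)$ is closest to it, for $i=1,2$.
3. At all times, allocate according to $\pi_{\hat p}$.

Unlike the algorithms of [1], this one measures its windows in time and updates the policy within a window.

**Theorem 2.3.** *Under Assumption 2.1, there are $\eta_0>0$ and $C$, depending only on $c,\alpha_1,\rho_0,P,\gamma$, such that the following hold for all $\rho\in[\rho_0,1)$ and $\eta\in(0,\eta_0]$.*

- *(a) For every policy $\pi$ there is a path $p\in\mathrm{Lip}(\eta)$ with $\mathcal E(\pi,p)\ge\varepsilon/C$.*
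- *(b) Algorithm 1 has excess at most $C\varepsilon$ on every path in $\mathrm{BV}(\eta)$.*

The minimax excess over either class of paths is therefore of order $\varepsilon$. The two regimes meet at $1-\rho=\eta^{2/5}$.

## 3 Limits of estimation

Let $Q$ be the M/M/1 queue that starts empty, has the same arrivals as our system, and loses a job at every tick when nonempty. Then $Q_t\le N_t$ under every policy. The law of $Q_t$ converges in total variation to a geometric law. Hence, for all sufficiently large $t$,
$$\mathbb P(N_t\le x)\le\mathbb P(Q_t\le x)\le2\delta(x+1)\quad\text{for all }x\ge0. \tag{3.1}$$
The drift of $Q^2$ is at most $2$. Starting from $q$, this gives
$$\mathbb E_qQ_u\le q+\sqrt{2u},\qquad \mathbb E_q\int_0^u1\{Q_t=0\}\,dt=\delta u+\mathbb E_qQ_u-q\le\delta u+\sqrt{2u}. \tag{3.2}$$
Counting arrivals and departures shows that, for every policy and path,
$$\langle W\rangle_T=\delta+\mathbb EN_T/T. \tag{3.3}$$

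The next lemma bounds information by waste.

**Lemma 3.1.** *Fix a state and an allocation. The Kullback–Leibler divergence of the outcome of a tick under $p$ from its outcome under $p'$ is at most $C\|p-p'\|^2W_p$.*

*Proof.* Put $x=\sum_k(z_k-1)^+$. Assumption 2.1(b) gives
$$W_p,\ W_{p'}\ge\gamma x/c. \tag{3.4}$$
We bound the divergence by the $\chi^2$-divergence. A job with $z_k\le1$ contributes nothing. A job with $z_k>1$ leaves with probability at least $1/c$, so it contributes at most $C\|p-p'\|^2(z_k-1)^2\le C\|p-p'\|^2(z_k-1)$. If $x>0$, the wasted outcome contributes $(W_p-W_{p'})^2/W_{p'}\le C\|p-p'\|^2x$, and otherwise it contributes nothing. Sum these terms and use (3.4). ∎

**Theorem 3.2.** *Let Assumption 2.1 hold and $\eta>0$. Suppose a policy is stable, in the sense that $\mathbb EN_T/T\to0$ on every path in $\mathrm{Lip}(\eta)$. For every $P^2$-valued estimator $\hat p(t)$ based on the observations up to time $t$, some path in $\mathrm{Lip}(\eta)$ satisfies*
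$$\limsup_{T\to\infty}\big\langle\|\hat p-p\|\big\rangle_T\ge C^{-1}\min\{1,(\eta/\delta)^{1/3}\}.$$

*Proof.* We first define a random path that will be used again in Section 5. For $u>0$, let $\phi$ be the $2u$-periodic function that rises linearly from $0$ to $1$ on $[0,u]$ and falls linearly to $0$ on $[u,2u]$. Call its periods *blocks*. Let $p_0$ be the midpoint of $P$, and let $\sigma_k$ be independent fair signs. For an amplitude $b$, set
$$p^\sigma(t)=\big(p_0-\sigma_kb\phi(t),\ p_0+\sigma_kb\phi(t)\big)\quad\text{in block }k. \tag{3.5}$$
This path is $(b/u)$-Lipschitz. Write $\bar{\mathbb P}$ for the law with random signs, and $\mathbb P^\pm$ for that law given $\sigma_k=\pm1$.

Take $b=\beta\min\{1,(\eta/\delta)^{1/3}\}$ and $u=b/\eta$, where $\beta$ is a small constant. Let $D_k$ be the total variation distance between $\mathbb P^+$ and $\mathbb P^-$ on the history up to the end of block $k$. The chain rule, Lemma 3.1 and Pinsker's inequality give
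$$D_k^2\le Cb^2\,\bar{\mathbb E}\int_{\text{block }k}W_t\,dt.$$
By (3.3), stability and bounded convergence, the long-run average of $D_k^2$ is at most $Cb^2\delta u\le C\beta^3$. For small $\beta$, the long-run average of $D_k$ is therefore at most $1/2$.

At a time $t$ in block $k$, the two candidate parameters are $2b\phi(t)$ apart. Hence $\bar{\mathbb E}\|\hat p(t)-p^\sigma(t)\|\ge b\phi(t)(1-D_k)$, and the long-run average error under $\bar{\mathbb P}$ is at least $b/4$. The error is bounded, so the reverse Fatou lemma yields a fixed sequence of signs with the claimed property. ∎

**Remark 3.3.** For Amdahl's law the relation between information and waste is explicit. With $y=(1-p)(z-1)$,
$$\frac{(\partial_ps)^2}{s}=\frac{y}{(1+y)^2}\,\frac{z-s}{(1-p)^2}\le\frac{z-s}{4(1-p)^2}.$$
By (3.3), the Fisher information about a constant $p_i$ collected by time $T$ is at most $(\delta T+\mathbb EN_T)/(4(1-p_i)^2)$, whatever the policy. This is in line with the numerical finding in [1] that small parameters are harder to estimate. ♠

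## 4 The optimal policy and the cost of deviating from it

### 4.1 Bellman equation

The usual relative value function grows like $|n|^2/\delta$. We remove this growth by charging costs only to waste. The remainder can be controlled uniformly in the load.

**Proposition 4.1.** *There are constants $M\in\mathbb N$, $r\in(0,1)$ and $\varepsilon_0>0$, independent of $\rho$, with the following property. For each $p\in P^2$ there are a number $j_p\in[0,c]$, a function $h_p$ on the states and a stationary policy $\pi_p$ with basic allocations, such that the gap*
$$\Gamma_p(n,z)=\big(\min\{|n|,2M\}-j_p\big)W+\mathcal Lh_p(n)$$
*satisfies:*

- *(i) $\Gamma_p\ge0$ for every allocation, with equality for $\pi_p$.*
- *(ii) If $|n|\ge M$, then $\pi_p$ gives each job at most one core and wastes nothing, and every allocation has $\Gamma_p\ge2cW$.*
- *(iii) $|h_p|\le C$, $\ |j_p-j_{p'}|\le C\|p-p'\|$, and $|h_p(n)-h_{p'}(n)|\le C\|p-p'\|r^{|n|}$.*
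- *(iv) Let $\{i,i'\}=\{1,2\}$ and $0\le p_{i'}-p_i\le\varepsilon_0$. In state $(M,M)$, an allocation that gives class $i$ a fraction $a_i$ of the cores has $\Gamma_p\ge(p_{i'}-p_i)(1-a_i)/C$.*

*Proof.* We first solve the equation for the uncapped gap $G_p=(|n|-j_p)W+\mathcal Lh_p$ over basic allocations. We then identify the optimal policy at high levels and derive the estimates from its form.

*Step 1: a bounded solution.* Uniformize at rate $2$, and let $\tau$ be the time at which the system empties. A basic allocation in a nonempty state has $d_1+d_2\ge1/c$. From a level $m\le L$, the next $m$ steps are thus all departures with probability at least $(2c)^{-L}$. Consequently,
$$\mathbb E\int_0^\tau1\{N_t\le L\}\,dt\le L(2c)^L \tag{4.1}$$
for every initial state and every policy with basic allocations. For $j\in[-1,c+1]$, define
$$H_j(n)=\inf\ \mathbb E_n\int_0^\tau(N_t-j)W_t\,dt,$$
where the infimum is over such policies. By (4.1), $H_j\ge-C$. EQUI wastes nothing at levels $c$ and above, so also $H_j\le C$.

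As a finite infimum of affine functions of $j$, $H_j(n)$ is concave, and hence continuous on $[0,c]$. Conditioning on the first step, as for any total-cost problem [14, Chapter 7], gives $\min\{(|n|-j)W+\mathcal LH_j(n)\}=0$ for $n\ne0$.

At $n=0$ the required equation is $-j+\sum_i\lambda_iH_j(e_i)=0$. Its left side is nonnegative at $j=0$. It is negative at $j=c$, because EQUI shows $H_c\le0$. Let $j=j_p$ be a root, let $h_p=H_j$, and let $\pi_p$ choose minimizing allocations.

Put $J=\rho/\delta+j$ and $U(n)=|n|(|n|+1)/2-j|n|+h_p(n)$. Direct calculation gives
$$G_p=\delta(|n|-J)+\mathcal LU,\qquad \Delta_iU(n)=|n|-j+\Delta_ih_p(n). \tag{4.2}$$
Thus $\pi_p$ maximizes $\sum_id_i\Delta_iU$ over basic allocations.

*Step 2: no waste at high levels.* The slope of $s$ is $1$ below one core and at most $1-\gamma$ above it. Suppose both classes are present and
$$\min_i\Delta_iU(n)>(1-\gamma)\max_i\Delta_iU(n)>0. \tag{4.3}$$
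Then $\pi_p$ cannot give one class more than one core per job and the other class less. Moving a little capacity from the first to the second would increase $\sum_id_i\Delta_iU$.

By (4.2), condition (4.3) holds at all levels $|n|\ge M_0$, for a constant integer $M_0\ge c$. At these levels $\pi_p$ gives every job at most one core, so $W=0$. In particular, $\tau$ and the maximal level before $\tau$ have finite moments of all orders under $\pi_p$. This justifies the uses of Dynkin's formula below.

*Step 3: monotonicity.* Start system I in state $n$ under $\pi_p$, and system II in state $n-e_i$, with the same arrivals. System II gives each class as many cores as system I does, except that the cores of an empty class pass to the other class. It shares equally within classes.

Whenever the systems have equally many jobs of a class, II serves that class at least as fast. They can therefore be coupled so that II stays below I in both coordinates. Dynkin's formula up to the time at which I empties gives
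$$U(n-e_i)-U(0)\le\delta\,\mathbb E\int_0^\tau(N^{\rm II}_t-J)\,dt\le\delta\,\mathbb E\int_0^\tau(N^{\rm I}_t-J)\,dt=U(n)-U(0).$$
Hence $\Delta_iU\ge0$. By concavity and monotonicity of $s$, the rates of any allocation are dominated by those of a basic one. So $G_p\ge0$ for all allocations.

*Step 4: priority.* Let $p_1\le p_2$. Start system I in state $n+e_1$ under $\pi_p$, and tag one class-1 job. System II has the same jobs, except that the tagged job is of class 2. It copies the allocations of the untagged jobs. It gives the tagged job just enough cores to match its rate in I, which is feasible by Assumption 2.1(c).

Departures then coincide, and the states agree from the departure time $\zeta$ of the tagged job onward. By (4.2) and Dynkin's formula,
$$U(n+e_1)-U(n+e_2)=\mathbb E\int_0^\zeta G_p^{\rm II}(t)\,dt\ge0. \tag{4.4}$$
Thus $\Delta_1U\ge\Delta_2U$ whenever both classes are present. At levels $|n|\ge M_0$ we may therefore take $\pi_p$ to be *priority to class 1*, with rates $d_1^*=\min\{n_1/c,1\}$ and $d_2^*=1-d_1^*$.

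For $p_1\ge p_2$ the classes change roles. On the diagonal $p_1=p_2$, the function $U$ depends only on the level, and both priority rules are optimal. All remaining ties are broken in favor of class 1.

*Step 5: Lipschitz dependence.* Let $g=h_p-h_{p'}$, and compare the two gaps at the allocation $\pi_{p'}(n)$. Its rates do not depend on the parameter at levels $M_0$ and above. With $\mathcal L$ and $W$ evaluated under $p'$,
$$0\le G_p-G_{p'}\le(j_{p'}-j_p)W+\mathcal Lg+C\|p-p'\|1\{|n|<M_0\}. \tag{4.5}$$
Integrate against the stationary law of $\pi_{p'}$ under $p'$. Under this law $\mathbb EW=\delta$, $\mathbb E\mathcal Lg=0$, and $\mathbb P(N<M_0)\le M_0\delta$. The factor $\delta$ cancels, leaving $j_p-j_{p'}\le C\|p-p'\|$. The reverse inequality follows by symmetry.

Now (4.5) gives $\mathcal Lg\ge-C\|p-p'\|1\{|n|<M_0\}$. Since $g(0)=0$, Dynkin's formula and (4.1) yield $g\le C\|p-p'\|$. By symmetry, $\|g\|_\infty\le C\|p-p'\|$.

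*Step 6: geometric decay.* We claim that if $g$ is bounded and $\mathcal Lg=0$ at all levels $|n|\ge M_0$ under priority to class 1, then $g$ has a limit $g(\infty)$ and
$$|g(n)-g(\infty)|\le C\|g\|_\infty r^{|n|}. \tag{4.6}$$
Run priority chains from $n$ and from $(0,|n|)$ with common arrivals and ticks, until the level drops below $M_0$. Their levels agree, and their class-1 counts can be kept ordered. So they have merged once the class-1 count of the first chain reaches zero. That count evolves as an M/M/$c$ queue with load at most $\alpha_1<1$.

Let $\tau_1$ be the first time at which this count is at most $M_0$. The number of further ticks needed for that queue to empty has a tail bounded by $Cv^x$, for a constant $v\in(0,1)$. The level cannot drop below $M_0$ before $\tau_1$, and afterwards it needs more than $n_2(\tau_1)-M_0$ ticks to do so. The chains therefore fail to merge with probability at most $C\,\mathbb Ev^{n_2(\tau_1)}$.

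Choose $r\in(v,1)$ with $1/r-1\le\alpha_2\rho_0(1-v)$. Before $\tau_1$, class 1 holds all cores, so
$$\frac{\mathcal L(r^{n_1}v^{n_2})}{r^{n_1}v^{n_2}}=\lambda_1(r-1)+(1/r-1)+\lambda_2(v-1)\le0.$$
Hence $\mathbb Ev^{n_2(\tau_1)}\le r^{|n|-M_0}$. By optional stopping, the values of $g$ on level $m\ge M_0$ span an interval of length at most $C\|g\|_\infty r^m$. These intervals are nested, because a chain started above level $m$ hits that level almost surely. This proves (4.6). The same argument applies to priority to class 2, and we use the larger of the two values of $r$.

Subtract $h_p(\infty)$ from $h_p$; this leaves the gaps unchanged. If $p$ and $p'$ are weakly on the same side of the diagonal, (4.6) applies to $h_p-h_{p'}$, and Step 5 gives (iii). Otherwise, split the segment from $p$ to $p'$ at the diagonal.

*Step 7: the cap.* Let $|n|\ge M_0$ and, say, $p_1\le p_2$. The priority allocation has $\mathcal Lh_p=0$. If both classes are present, any other allocation therefore has
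$$\mathcal Lh_p=(d_1^*-d_1)(\Delta_1h_p-\Delta_2h_p)+W\Delta_2h_p .$$
Here $0\le\Delta_1h_p-\Delta_2h_p\le C$ by Step 4, and $d_1\le d_1^*+W/\gamma$ by (3.4). Thus $\mathcal Lh_p\ge-C_1W$ for a constant $C_1$. The same holds if only class $i$ is present, since then $\mathcal Lh_p=W\Delta_ih_p$.

Take $M\ge\max\{M_0,3c+C_1\}$. Then (ii) holds. As $\Gamma_p=G_p$ at levels up to $2M$, so does (i).

*Step 8: the cost of the wrong priority.* On the diagonal, write $u_m=U(m)-U(m-1)$. We show that $u_m\ge1$.

If $m\ge j+1$, then $h_p(m)-h_p(m-1)$ is the expected integral of $(N-j)W\ge0$ during the passage from level $m$ to $m-1$ under $\pi_p$. Hence $u_m\ge m-j\ge1$. If $m<j+1$, the equation $G_p=0$ at level $m-1$ and Step 3 give $\rho u_m\ge\delta(J-m+1)\ge\rho$.

Now let $0\le p_2-p_1\le\varepsilon_0$. For a small constant $\varepsilon_0$, part (iii) implies that $\Delta_iU\ge1/2$, and that (4.3) holds wherever both classes are present. So in each state, $\pi_p$ gives either all jobs at least one core or all jobs at most one core.

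Apply (4.4) with $n=(M-1,M-1)$. Since $c\ge2$, the untagged jobs together hold at least one core as long as any is present. With probability at least $(2c)^{-2M}$, they all leave before any other event occurs. The tagged job is then alone for an expected time of at least $1/2$, during which
$$G_p^{\rm II}=c^{-1}\big(s(c;p_2)-s(c;p_1)\big)\Delta_2U(e_2)\ge\gamma(p_2-p_1)/(2c).$$
Thus $\Delta_1U-\Delta_2U\ge(p_2-p_1)/C$ in state $(M,M)$. In that state $d_1^*=1$, $d_2\le1-d_1$ and $d_1\le a_1$. Therefore
$$\Gamma_p=(1-d_1)\Delta_1U-d_2\Delta_2U\ge(1-a_1)(\Delta_1U-\Delta_2U).$$
This proves (iv) for $i=1$, and the case $i=2$ is symmetric. ∎

### 4.2 Drifting parameters

A competitor that knows the future might move its waste to times when waste is cheap. Part (b) of the next lemma limits this advantage. Put $\kappa(\theta)=\min\{\sqrt\theta,\theta/\delta\}$, and note that $\kappa(\eta)\le\varepsilon^{5/2}$.

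**Lemma 4.2.** *Fix a policy and a path, and let $T\to\infty$ along a sequence on which $\langle N\rangle_T$ is bounded.*

*(a) We have*
$$\langle W\min\{N,2M\}\rangle_T-o(1)\le\delta\langle N\rangle_T-\rho\le\langle WN\rangle_T.$$
*The right inequality holds for every $T$, without the boundedness assumption.*

*(b) Let $\phi$ be a deterministic right-continuous function with values in $[0,c]$, whose variation on $[0,T]$ is at most $\theta T+o(T)$. Then*
$$\big|\langle W\phi\rangle_T-\delta\langle\phi\rangle_T\big|\le c\langle W1\{N>M\}\rangle_T+C\delta\kappa(\theta)+o(1).$$

*Proof.* The arrival rate is below one, so $\mathbb EN_t\ge\mathbb EN_T-(T-t)$ and $\mathbb EN_T\le T$. Hence $(\mathbb EN_T)^2\le2T\langle N\rangle_T$, and $\mathbb EN_T=O(\sqrt T)$.

(a) For $f(m)=\sum_{k=1}^m\min\{k,L\}$ we have
$$\mathcal Lf=\rho1\{m<L\}+(W-\delta)\min\{m,L\}.$$
Taking $L=\infty$ and using $\mathbb Ef(N_T)\ge0$ gives the right inequality. For the left one, take $L=\lceil T^{1/4}\rceil$. Then $\mathbb Ef(N_T)/T\le L\,\mathbb EN_T/T\to0$, and $\langle1\{N\ge L\}\rangle_T\le\langle N\rangle_T/L\to0$.

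(b) Let $S_m$ be the time an M/M/1 queue with rates $\rho$ and $1$ needs to go from $m$ to $0$. Define
$$\psi(t,m)=\mathbb E\phi(t+S_m),\qquad \Psi(t,m)=\sum_{k=1}^m\psi(t,k).$$
For $m\ge1$, conditioning on the first jump shows that $\psi(\cdot,m)$ is Lipschitz and that, almost everywhere,
$$\partial_t\psi(t,m)+\rho\big(\psi(t,m+1)-\psi(t,m)\big)+\psi(t,m-1)-\psi(t,m)=0.$$
Summing these equations gives, for every allocation and every $m\ge0$,
$$(\partial_t+\mathcal L)\Psi=W\psi(t,m)+\rho\psi(t,1)-\phi(t).$$
We have $0\le\Psi\le cm$ and $\langle\psi(\cdot,1)-\phi\rangle_T\to0$. Dynkin's formula therefore yields
$$\langle W\psi(\cdot,N)\rangle_T=\delta\langle\phi\rangle_T+o(1).$$

It remains to replace $\psi$ by $\phi$. Levels above $M$ contribute at most $c\langle W1\{N>M\}\rangle_T$. For fixed $u$, the long-run average of $|\phi(t+u)-\phi(t)|$ is at most $\min\{c,\theta u\}$. By (3.1), the other levels thus contribute at most
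$$C\delta\sum_{m\le M}\mathbb E\min\{1,\theta S_m\}+o(1).$$
Since $S_m$ is a sum of $m$ copies of $S_1$, each summand is at most $2my$, where $y=1-\mathbb Ee^{-\theta S_1}$. Conditioning on the first jump gives $\rho y^2+(\delta+\theta)y=\theta$. Hence $y\le C\kappa(\theta)$. ∎

Along a path, write $\Gamma_t$ for the gap under $p(t)$ of the allocation in use, and put $J_t=\rho/\delta+j_{p(t)}$.

**Proposition 4.3.** *Let $0\le\eta\le1$ and $p\in\mathrm{BV}(\eta)$.*

- *(a) Every policy satisfies $\limsup_T\langle\Gamma\rangle_T\le2\delta\big(\mathcal E(\pi,p)+C\kappa(\eta)\big)$. If its excess is finite, then $\langle N\rangle_T$ is bounded.*
- *(b) A policy that wastes nothing at levels $M$ and above satisfies $\mathcal E(\pi,p)\le\delta^{-1}\limsup_T\langle\Gamma\rangle_T+C\kappa(\eta)$.*

*Proof.* Apply Dynkin's formula to the bounded process $h_{p(t)}(n(t))$. By Proposition 4.1(iii), the changes of the parameter contribute at most $C\int_0^T\mathbb Er^{N_t}\,|dp|(t)$. By (3.1), $\mathbb Er^{N_t}\le C\delta$ for large $t$. Thus
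$$|\langle\mathcal Lh\rangle_T|\le C\delta\eta+o(1)\le C\delta\kappa(\eta)+o(1).$$
Combine this with Lemma 4.2, taking $\phi(t)=j_{p(t)}$ and $\theta=C\eta$. Proposition 4.1(ii) gives $c\langle W1\{N>M\}\rangle_T\le\langle\Gamma\rangle_T/2$. So every policy satisfies
$$\langle N-J\rangle_T\ge\frac{\langle\Gamma\rangle_T}{2\delta}-C\kappa(\eta)-o(1) \tag{4.7}$$
along sequences on which $\langle N\rangle_T$ is bounded. For a policy as in (b), Lemma 4.2(a) shows that $\langle N\rangle_T$ is bounded, and the same calculation gives
$$\langle N-J\rangle_T\le\frac{\langle\Gamma\rangle_T}{\delta}+C\kappa(\eta)+o(1). \tag{4.8}$$

By (4.7), every competitor has $\liminf_T\langle N-J\rangle_T\ge-C\kappa(\eta)$. The competitor that uses $\pi_{p(t)}$ at time $t$ has zero gap, so it has $\limsup_T\langle N-J\rangle_T\le C\kappa(\eta)$ by (4.8). Hence $\mathcal E(\pi,p)$ is within $C\kappa(\eta)$ of $\limsup_T\langle N-J\rangle_T^\pi$. Both claims now follow from (4.7) and (4.8). ∎

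Taking $\eta=0$ confirms that $\pi_p$ is optimal for a constant parameter, with mean level $\rho/\delta+j_p$.

## 5 Proof of Theorem 2.3

By Proposition 4.3, it suffices to show that the minimax average gap is of order $\delta\varepsilon$.

### 5.1 The lower bound

We use the paths (3.5) with $u=w$ and $b=\beta\varepsilon$, where $\beta\in(0,1)$ is a constant fixed at the end. No constant before that point depends on $\beta$. For small $\eta_0$, these paths lie in $\mathrm{Lip}(\eta)$ and satisfy $|p_1-p_2|\le\varepsilon_0$.

The proof shows that a good policy must visit the state $(M,M)$ often, and that at these visits it cannot tell which class should have priority.

Let $\mathcal E^*=\sup_\sigma\mathcal E(\pi,p^\sigma)$. We may assume $\mathcal E^*\le\varepsilon$, since otherwise there is nothing to prove. By Proposition 4.3(a), for every $\sigma$ the mean level $\langle N\rangle_T$ is bounded and
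$$\limsup_T\langle\Gamma\rangle_T\le2\delta(\mathcal E^*+C\varepsilon^{5/2})\le C\delta\varepsilon. \tag{5.1}$$

*Step 1: visits to $(M,M)$.* Fix $\sigma$. Proposition 4.1(ii) and (5.1) give $\limsup_T\langle W1\{N>M\}\rangle_T\le C\delta\varepsilon$. Apply Lemma 4.2(b) to the function $\phi$ in (3.5), which has average $1/2$ and slope $\pm1/w$. As $W\le1$,
$$\liminf_T\langle\phi1\{N\le M\}\rangle_T\ge\delta\big(1/2-C\varepsilon-Cw^{-1/2}\big).$$

From any state of level at most $M$, the state one time unit later is $(M,M)$ with probability at least $1/C$, whatever the policy. It suffices that no tick occurs and that the right numbers of jobs arrive. Shifting $\phi$ by one time unit changes the average above by at most $C\delta/w$, by (3.1). Put $A_t=\{n(t)=(M,M)\}$. For small $\eta_0$ we obtain
$$\liminf_T\langle\phi1_A\rangle_T\ge\delta/C. \tag{5.2}$$

*Step 2: a localized test.* Fix a large time $t$ in block $k$, and let $t_0$ be the start of that block. Let $Y$ be the number of ticks minus the number of arrivals in $(t_0,t]$. The number of wasted ticks in this interval is $N_t-N_{t_0}+Y$. On $A_t$, therefore,
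$$Q_t\le2M,\qquad\text{and at most }B=2M+Y^+\text{ ticks in }(t_0,t]\text{ are wasted.}$$
Neither $Q_t$ nor $B$ depends on the policy or the path.

Let $\mathcal G$ be generated by the other signs, the random seed, all arrival times and classes, all tick times, and the outcomes of the ticks up to $t_0$. The laws $\mathbb P^+$ and $\mathbb P^-$ agree on $\mathcal G$. Given $\mathcal G$, consider the sequence of tick outcomes in $(t_0,t]$, truncated at the $(B+1)$st wasted tick if there is one.

The expected sum of the waste probabilities along this sequence equals its expected number of wasted ticks, which is at most $B+1$. By the chain rule and Lemma 3.1, its two conditional laws have divergence at most $Cb^2(B+1)$.

Let $a_i(t)$ be the fraction of cores held by class $i$. The variable $X_i=1_{A_t}a_i(t)$ is a function of $\mathcal G$ and the truncated sequence. It takes values in $[0,1]$ and vanishes when $Q_t>2M$. Pinsker's inequality, applied conditionally on $\mathcal G$, gives
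$$|\mathbb E^+X_i-\mathbb E^-X_i|\le Cb\,\mathbb E\big[\sqrt{B+1};\,Q_t\le2M\big]. \tag{5.3}$$

To bound the right side, write $Y=Q_{t_0}-Q_t+I$, where $I$ counts the ticks in $(t_0,t]$ that find $Q$ empty. Given the path of $Q$, the mean of $I$ is the idle time of $Q$ in that interval.

Suppose first that $Q$ is stationary. It is then reversible, so given $Q_t=q$ its past is distributed as an M/M/1 queue started at $q$. Since $t-t_0\le2w$, (3.2) gives $\mathbb E[Y^+\mid Q_t=q]\le q+C\Lambda$. Hence
$$\mathbb E[B+1;\,Q_t\le2M]\le C\delta\Lambda.$$
For $Q$ started empty, the same bound holds for all large $t$. Indeed, the law of $Q_{t_0}$ converges in total variation, and $Y$ is independent of $Q_{t_0}$ with second moment bounded in $t$. By Cauchy–Schwarz, (3.1) and (2.1), the right side of (5.3) is at most $Cb\delta\sqrt\Lambda\le C\beta\delta$.

*Step 3: conclusion.* On $A_t$, Proposition 4.1(iv) gives $\Gamma_t\ge b\phi(t)(1-a_1)/C$ when $\sigma_k=1$. When $\sigma_k=-1$, it gives $\Gamma_t\ge b\phi(t)(1-a_2)/C\ge b\phi(t)a_1/C$. Therefore
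$$\mathbb E^+\Gamma_t+\mathbb E^-\Gamma_t\ge\frac{b\phi(t)}{C}\big(\mathbb P^+(A_t)-\mathbb E^+X_1+\mathbb E^-X_1\big).$$
The symmetric inequality holds with $\mathbb P^-(A_t)$ and $X_2$. Adding the two and using Step 2, we find that for large $t$
$$\bar{\mathbb E}\Gamma_t\ge\frac{b\phi(t)}{C}\big(\bar{\mathbb P}(A_t)-C\beta\delta\big).$$

By Fatou's lemma, (5.2) also holds under $\bar{\mathbb P}$. Now fix $\beta$ small enough that the long-run average of the right side is at least $\delta\varepsilon/C$. The gap is bounded, so the reverse Fatou lemma and (5.1) give
$$\delta\varepsilon/C\le2\delta(\mathcal E^*+C\varepsilon^{5/2}).$$
As $\varepsilon\le\eta_0^{1/5}$, part (a) follows for small $\eta_0$. ∎

### 5.2 The upper bound

Algorithm 1 uses basic allocations and wastes nothing at levels $M$ and above. At those levels its rates do not depend on the parameter. Comparing $\Gamma_{p(t)}$ with $\Gamma_{\hat p(t)}=0$ and using Proposition 4.1(iii) gives
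$$\Gamma_t\le C\|\hat p(t)-p(t)\|\,r^{N_t}. \tag{5.4}$$

We also need the following bound. From any stopping time until the system next empties,
$$\text{the conditional expectation of }\textstyle\int r^{N_t}dt\text{ is at most }C. \tag{5.5}$$
To see this, put $y_m=r^m/(1-r)$ for $m\ge M$ and $y_m=c(1+y_{m+1})$ for $1\le m<M$. The function $\Phi(m)=y_1+\dots+y_m$ is bounded by $C$, and it satisfies $\mathcal L\Phi\le-r^m$ for $m\ge1$.

Consider a window $[t_0,t_0+w)$ with $t_0$ large, and let $V$ be the variation of the path on it. For the analysis, continue the window forever, with the parameter frozen at its left limit at $t_0+w$. This changes nothing before $t_0+w$. Let $\tau_0$ be the first time $t\ge t_0$ with $N_t\le\sqrt w$, and let $\tau_k$ be the end of the $k$th trial. No trial of this window begins before $\tau_0$.

*Step 1: the estimation error.* Given the history up to $\tau_{k-1}$, the $k$th trial is an $i$-success with probability within $CV$ of $q_i(p_i(t_0))$. Subtract these conditional probabilities from the success indicators. Let $\xi_k$ be the norm of the average of the first $k$ resulting martingale differences, and put $\xi_0=1$. Then
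$$\|\hat p(t)-p(t)\|\le C(V+\xi_k)\ \text{ for }t\in(\tau_k,\tau_{k+1}],\qquad \mathbb E[\xi_k^2\mid\mathcal F_{\tau_0}]\le C/k\ \text{ for }k\ge1.$$

Between $\tau_k$ and $\tau_{k+1}$ the system empties, waits for an arrival and completes a trial. By (5.5), the integral of $r^{N_t}$ over this period has conditional mean at most $C$. Before $\tau_0$ we have $r^{N_t}\le r^{\sqrt w/2}r^{N_t/2}\le C\Lambda^{-1/2}r^{N_t/2}$, because $\Lambda\le2w$. Also, $\mathbb Er^{N_t/2}\le C\delta$ by (3.1). So (5.4) gives
$$\mathbb E\int_{t_0}^{t_0+w}\Gamma_t\,dt\le C\delta w\big(V+\Lambda^{-1/2}\big)+C\sum_{k\ge0}\mathbb E[\xi_k;\,\tau_k<t_0+w]. \tag{5.6}$$

*Step 2: the probability of reaching a low level.* Let $Z$ be the maximum, over $u\le w$, of the number of ticks minus the number of arrivals in $(t_0,t_0+u]$. It is independent of $Q_{t_0}$, and $\mathbb EZ\le C\Lambda$ by Doob's inequality. If $\tau_0<t_0+w$, then $Q_{t_0}\le\sqrt w+Z$. By (3.1),
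$$\mathbb P(\tau_0<t_0+w)\le\min\{1,C\delta\Lambda\}\le C\delta w/\Lambda. \tag{5.7}$$
The last step uses $\Lambda\le2\sqrt w$ if $\delta\sqrt w\le1$, and $\Lambda\le2\delta w$ otherwise.

*Step 3: the number of trials.* Let $K$ be the number of trials that begin before $t_0+w$. After any stopping time in the window, $N$ dominates an M/M/1 queue restarted empty at that time. By (3.2), the conditional mean number of further trials in the window is at most $2\Lambda$. Since
$$K(K+1)/2=\sum_{k\ge1}1\{K\ge k\}(K-k+1),$$
it follows that $\mathbb E[K^2\mid\mathcal F_{\tau_0}]\le C\Lambda^2$. On the event $\{\tau_0<t_0+w\}$, the Cauchy–Schwarz and Markov inequalities now give
$$\sum_{k\ge0}\mathbb E[\xi_k;\,\tau_k<t_0+w\mid\mathcal F_{\tau_0}]\le1+C\sum_{k\ge1}k^{-1/2}\min\{1,\Lambda/k\}\le C\sqrt\Lambda .$$

Together with (5.7), this bounds the right side of (5.6) by $C\delta w(V+\Lambda^{-1/2})$. The long-run average of $V$ over the windows is at most $\eta w=\varepsilon$, and $\Lambda^{-1/2}\le\varepsilon$ by (2.1). Thus $\limsup_T\langle\Gamma\rangle_T\le C\delta\varepsilon$, and Proposition 4.3(b) proves part (b). ∎

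**Remark 5.1.** The vanishing excess in heavy traffic is due to learning. Take constant parameters with $0<p_2-p_1\le\varepsilon_0$. EQUI wastes capacity only below level $c$, so by (3.3) it spends at least a fraction $\delta$ of the time there. As in Section 5.1, it then spends at least a fraction $\delta/C$ in state $(M,M)$, where $a_1=1/2$. Propositions 4.1(iv) and 4.3(a) show that its excess is at least $(p_2-p_1)/C$ at every load in $[\rho_0,1)$. ♠

## 6 Conclusion

For the two-class model of [1] with an unlimited buffer and under Assumption 2.1, slow drift at rate $\eta$ costs order $\min\{(\eta/(1-\rho))^{1/3},\eta^{1/5}\}$ additional jobs in the worst case. No choice of estimator, exploration scheme or unequal sharing within a class improves this order. When $1-\rho\le\eta$, the parameters cannot be tracked in time average. The excess is nevertheless $O(\eta^{1/5})$, because accurate estimates are needed only when data are available.

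Several questions remain. Our lower bound uses paths on which the classes exchange their order of parallelizability, and a better rate may be possible when this order is known. Algorithm 1 needs $\eta$ as an input, and it would be useful to attain the same rate without it. Finally, our constants depend on $c$, and the joint dependence on drift, load and number of cores is open.

## References

[1] S. A. Bodas, J. L. Dorsman, M. Mandjes and L. Ravner. Dynamic core allocation for malleable jobs with unknown speed-up parameters. arXiv:2606.19789, 2026.

[2] B. Berg, J. L. Dorsman and M. Harchol-Balter. Towards optimality in parallel scheduling. *Proc. ACM Meas. Anal. Comput. Syst.* 1(2), 2017.

[3] B. Berg, M. Harchol-Balter, B. Moseley, W. Wang and J. Whitehouse. Optimal resource allocation for elastic and inelastic jobs. *Proc. SPAA*, 2020.

[4] Z. Li, M. Harchol-Balter and B. Berg. Mean field optimal core allocation across malleable jobs. arXiv:2602.01411, 2026.

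[5] S. Krishnasamy, A. Arapostathis, R. Johari and S. Shakkottai. On learning the $c\mu$ rule in single and parallel server networks. arXiv:1802.06723, 2018.

[6] D. Freund, T. Lykouris and W. Weng. The transient cost of learning in queueing systems. arXiv:2308.07817, 2023.

[7] S. Bae and D. Lee. Learning while scheduling jobs under context-dependent service rates: an anytime rate-optimal algorithm. arXiv:2610.06006, 2026.

[8] Z. Yang, R. Srikant and L. Ying. Learning while scheduling in multi-server systems with unknown statistics: MaxWeight with discounted UCB. arXiv:2209.01126, 2022.

[9] J. Huang, L. Golubchik and L. Huang. Queue scheduling with adversarial bandit learning. arXiv:2303.01745, 2023.

[10] O. Besbes, Y. Gur and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. *Advances in Neural Information Processing Systems* 27, 2014.

[11] H. A. Karlsen and D. Tjøstheim. Nonparametric estimation in null recurrent time series. *Ann. Statist.* 29(2), 2001.

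[12] M. Miyazawa. Decomposition formulas for single server queues with vacations: a unified approach by the rate conservation law. *Stochastic Models* 10(2), 1994.

[13] Z. Scully, I. Grosof and M. Harchol-Balter. The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. *Proc. ACM Meas. Anal. Comput. Syst.* 4(3), 2020.

[14] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
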